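\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}

\newcommand{\tr}{{\rm Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ex}[2]{\langle #1\rangle_{#2}}
\newcommand{\ends}{\hfill$\square$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\begin{document}

\title{False traps of variational quantum algorithms via two-level rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many variational quantum algorithms optimize a sum of terms
$f_m(\tr[U\rho_mU^\dagger O_m])$ and can be stopped by false traps (FTs), that
is, by non-global local optima. Ge, Cheng, Zhang, and Wu recently obtained two
theorems on such landscapes. One characterizes FTs by directed cycles, and the
other excludes FTs among the simultaneous critical points when the states and
observables are perfectly distinguishable. In this work, we deduce both from the
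effect of a rotation in a single plane. The proofs need no Hessian matrix, no
joint normal form, and no parametrization of the critical set, and they cover
simultaneous critical points that the original parametrization omits. As a
separate addition, we show that perfect distinguishability forces every local
optimum to be simultaneous, which proves the conjecture of the same authors that
the whole landscape is then trap-free.
\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms train a parameterized circuit with a classical
optimizer~\cite{Cerezo}. Written as a function of the unitary $U$ that the
circuit implements, the objective is often
\begin{equation}\label{F}
 F(U)=\sum_{m=1}^M f_m\big(l_m(U)\big),\qquad
 l_m(U)=\tr[U\rho_mU^\dagger O_m],
\end{equation}
with states $\rho_m$ and observables $O_m$ on $\mathbb{C}^D$. Whether a local
search succeeds depends on whether $F$ has \emph{false traps} (FTs).

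For one linear term there are none. This goes back to the work of von
Neumann~\cite{vN} and Brockett~\cite{Brockett} and is a basic fact of quantum
control~\cite{Rabitz,Wu}. The classical argument has two steps: at a critical
point the two operators commute, and a wrongly ordered pair of eigenvalues can be
improved by a plane rotation. Reference~\cite{Wang} gives a recent treatment and
describes a related proof by Boumal. For sums of commuting quadratic forms, the
global optimum is given by an assignment problem~\cite{Bolla,Gilman}.

Ge, Cheng, Zhang, and Wu~\cite{Ge} showed that FTs do occur for $M>1$. Their two
main results concern \emph{simultaneous} critical points, at which every $l_m$ is
critical. The cycle criterion (their Theorem~3) identifies FTs for commuting
states and a matching projective measurement. The distinguishability theorem
(their Theorem~4) excludes simultaneous FTs for mutually orthogonal states and
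mutually orthogonal observables. To reach these results, they build a
$D^2\times D^2$ Hessian matrix, bring both families of operators to a block
normal form, parametrize critical points by permutations and stabilizer groups,
and diagonalize the Hessian at those points.

In this work, we replace these four steps by Lemma~\ref{lem}, which evaluates one
second derivative. The cycle criterion (Theorem~\ref{cycle}) then follows by
counting losses along arrows. The combinatorial idea there is that of
Ref.~\cite{Ge}, and the saving lies in the analysis. For the distinguishability
theorem (Theorem~\ref{dist}) we take a different route. We diagonalize only one
term and observe that, to second order, \emph{the rotation that improves this
term cannot harm any other}. The classical single-term argument therefore applies
to each term in turn. Finally, Theorem~\ref{conj} settles Conjecture~1 of
Ref.~\cite{Ge}. It is not used in the other two proofs, and no proof below relies
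on a result from the references.

Section~\ref{sec2} fixes the terminology, and Sec.~\ref{sec3} expands $F$ to
second order. The lemma and the theorems are in Sec.~\ref{sec4}.
Section~\ref{sec5} examines their scope, Sec.~\ref{sec6} concludes, and the
Appendix proves Theorem~\ref{conj}.

\section{Preliminaries}\label{sec2}

\subsection{The optimization landscape}

The functions $f_m$ are twice continuously differentiable. At a given
$U\in\mathcal{U}(D)$ we write
\[
 \sigma_m=U\rho_mU^\dagger,\qquad \omega_m=f_m'(l_m(U)),
\]
and we abbreviate $\ex{X}{u}=\langle u|X|u\rangle$. The objective is
\emph{linear} if $f_m(x)=\omega_mx$ with constant weights.

\begin{Definition}
A point $U$ is critical if $s\mapsto F(e^{isA}U)$ has zero derivative at $s=0$
for every Hermitian $A$. A critical point is a local maximum (minimum) if the
second derivative is nonpositive (nonnegative) for every $A$, and a saddle if it
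is neither. An FT is a local maximum (minimum) that is not a global maximum
(minimum).
\end{Definition}

This is the second-order convention of Ref.~\cite{Ge}. A point that is optimal
in a neighborhood satisfies these conditions, so the theorems below also hold
with the neighborhood definition of local optima.

\subsection{The landscape equivalence}

Assumptions~1 and~2 of Ref.~\cite{Ge} say that the ansatz
$\boldsymbol{\theta}\mapsto U(\boldsymbol{\theta})$ is onto $\mathcal{U}(D)$ and
has a surjective differential everywhere. The first condition preserves the
optimal values. By the chain rule, the second preserves criticality and, at
critical points, semidefiniteness of the second derivative. It is thus enough to
work on $\mathcal{U}(D)$.

\section{Identification and Classification of Critical Points}\label{sec3}

Expanding the exponentials gives
$l_m(e^{isA}U)=l_m(U)+sg_m+s^2h_m+O(s^3)$, where
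\begin{equation}\label{gh}
 g_m=i\,\tr\big[A[\sigma_m,O_m]\big],\qquad
 h_m=\tr[A\sigma_mAO_m]-{\rm Re}\,\tr[A^2\sigma_mO_m].
\end{equation}
Consequently,
\begin{equation}\label{taylor}
 F(e^{isA}U)=F(U)+s\sum_m\omega_mg_m
 +s^2\sum_m\Big(\omega_mh_m+\tfrac12f_m''\,g_m^2\Big)+o(s^2).
\end{equation}
Hence $U$ is critical exactly when
\begin{equation}\label{crit}
 \sum_m\omega_m[\sigma_m,O_m]=0,
\end{equation}
and its type is read from the sign of the $s^2$ coefficient. These are the tests
in Theorems~1 and~2 of Ref.~\cite{Ge}. The matrix used there represents the form
$\sum_m\omega_mh_m$, which is the whole coefficient when $F$ is linear or all
$g_m$ vanish.

\section{Landscapes of Multi-Term Objectives}\label{sec4}

\subsection{Simultaneous critical points}

A critical point is \emph{simultaneous} if $[\sigma_m,O_m]=0$ for all $m$.

\begin{Lemma}\label{lem}
Let $U$ be a simultaneous critical point. Let $u,v$ be orthonormal vectors, with
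$u$ an eigenvector of every $O_n$, and put
\begin{equation}\label{delta}
 \delta_n=\ex{\sigma_n}{u}\ex{O_n}{v}+\ex{\sigma_n}{v}\ex{O_n}{u}
 -\ex{\sigma_nO_n}{u}-\ex{\sigma_nO_n}{v}.
\end{equation}
If $U$ is a local maximum (minimum), then $\sum_n\omega_n\delta_n$ is
nonpositive (nonnegative).
\end{Lemma}

\textit{Proof.} Take $A=|u\rangle\langle v|+|v\rangle\langle u|$. Then
$A^2=|u\rangle\langle u|+|v\rangle\langle v|$ and $\langle v|O_n|u\rangle=0$, so
Eq.~(\ref{gh}) gives $g_n=0$ and $h_n=\delta_n$. Now apply
Eq.~(\ref{taylor}).\ends

\medskip
If $v$ is also an eigenvector of $O_n$, Eq.~(\ref{delta}) factors as
\begin{equation}\label{factor}
 \delta_n=-\big(\ex{\sigma_n}{u}-\ex{\sigma_n}{v}\big)
           \big(\ex{O_n}{u}-\ex{O_n}{v}\big).
\end{equation}

\subsection{Necessary and sufficient condition for false traps}

In this subsection $F$ is linear, the states commute, and the $O_m$ are
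orthogonal projections with sum $\mathbb{I}$. Call $U$ a \emph{permutation point}
if there are an orthonormal basis $e_1,\dots,e_D$ and labels $a(k)$ such that
\[
 \omega_m\rho_me_k=\lambda^m_ke_k,\qquad Ue_k\in\ran O_{a(k)}
 \qquad\text{for all }m,k.
\]
Such a point is simultaneous, since the basis $(Ue_k)$ diagonalizes every
$\sigma_m$ and $O_m$. The points $\hat Q^\dagger U_q^\dagger\pi U_p\hat P$ in
Theorem~3 of Ref.~\cite{Ge} are of this kind, with
$e_k=\hat P^\dagger U_p^\dagger|k\rangle$.

Let $b(k)$ be the least $m$ that maximizes $\lambda_k^m$. As in Ref.~\cite{Ge},
the $m$th \emph{block} is $\{k:b(k)=m\}$, and the states and observables
\emph{have the same block structure} if this block has
$\operatorname{rank}O_m$ elements for each $m$. The exchange of elements between
blocks is recorded by drawing one arrow $b(k)\to a(k)$ for each $k$ with
$a(k)\ne b(k)$. A directed cycle is \emph{unidirectional} if none of its arrows
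also occurs reversed.

\begin{Theorem}[Theorem~3 of Ref.~\cite{Ge}]\label{cycle}
Suppose that the states and observables have the same block structure, and let
the permutation point $U$ be a local maximum. Then $U$ is an FT for maximizing
$F$ if and only if its arrows contain a unidirectional cycle through at least
three blocks.
\end{Theorem}

\textit{Proof.} The operator $Y=\sum_k\lambda_k^{b(k)}|e_k\rangle\langle e_k|$
satisfies $Y\ge\omega_m\rho_m$ for all $m$. So for every unitary $V$ we have
$F(V)\le\sum_m\tr[VYV^\dagger O_m]=\tr\,Y$, the familiar bound of quantum
detection theory~\cite{YKL}. Equality holds when $V$ maps the span of each block
$m$ onto $\ran O_m$. Therefore
\[
 \max F-F(U)=\sum_k\epsilon_k,\qquad
 \epsilon_k=\lambda_k^{b(k)}-\lambda_k^{a(k)}\ge0 .
\]
Every directed cycle contains an arrow with $a(k)<b(k)$, and this arrow has
$\epsilon_k>0$ because $b(k)$ is the least maximizer. Thus a cycle makes $U$ an
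FT.

Conversely, an FT has at least one arrow. The block structures agree, so each
block receives as many arrows as it sends, and following arrows produces a cycle.
If $k$ and $k'$ gave opposite arrows, then Eq.~(\ref{factor}) with $u=Ue_k$ and
$v=Ue_{k'}$ would give
$\sum_n\omega_n\delta_n=\epsilon_k+\epsilon_{k'}>0$, contrary to
Lemma~\ref{lem}. So the cycle is unidirectional and has length at least
three.\ends

\subsection{Distinguishability versus false traps}

The states and observables are \emph{perfectly distinguishable} if
$\tr[\rho_m\rho_n]=\tr[O_mO_n]=0$ for $m\neq n$. As in Ref.~\cite{Ge} (Sec.~IV\,C
and the proof of Theorem~4 there), we take
\begin{equation}\label{signs}
 O_m\ge0,\qquad f_m'>0 ,
\end{equation}
which includes linear objectives with positive weights. Section~\ref{sec5} shows
that neither sign condition can be dropped. Positive operators whose product has
zero trace have orthogonal ranges. Hence an eigenvector of $O_m$ with positive
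eigenvalue is annihilated by all the other $O_n$, and the same holds for the
$\sigma_m$.

\begin{Theorem}[Theorem~4 of Ref.~\cite{Ge}]\label{dist}
Under perfect distinguishability and Eq.~(\ref{signs}), a simultaneous local
maximum (minimum) of $F$ is a global maximum (minimum) of every $l_m$, and
therefore of $F$. Thus each simultaneous critical point that is not globally
optimal is a saddle.
\end{Theorem}

\textit{Proof.} Fix $m$ and an orthonormal eigenbasis of the commuting pair
$\sigma_m,O_m$. Let $u,v$ be basis vectors with $\ex{O_m}{u}>\ex{O_m}{v}$. For
$n\ne m$ we have $O_nu=0$, so Lemma~\ref{lem} applies and
\[
 \delta_n=\ex{\sigma_n}{u}\ex{O_n}{v}-\ex{\sigma_nO_n}{v}\qquad(n\neq m).
\]
This is a difference of two nonnegative numbers, because $\sigma_n$ and $O_n$ are
positive and commute. The sign of $\delta_m$ is given by Eq.~(\ref{factor}).
\begin{itemize}
\item If $\ex{\sigma_m}{u}<\ex{\sigma_m}{v}$, then $\delta_m>0$. For $n\ne m$ we
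have $\sigma_nv=0$, so $\delta_n\ge0$. Hence $U$ is not a local maximum.
\item If $\ex{\sigma_m}{u}>\ex{\sigma_m}{v}$, then $\delta_m<0$. For $n\ne m$ we
have $\sigma_nu=0$, so $\delta_n\le0$. Hence $U$ is not a local minimum.
\end{itemize}
At a local maximum the eigenvalues of $\sigma_m$ and $O_m$ are therefore paired
in the same order, so $l_m(U)$ is determined by the spectra of $\rho_m$ and
$O_m$. This value is $\max l_m$. Indeed, a global maximizer of $l_m$ exists by
compactness, and by Eq.~(\ref{crit}) it is a simultaneous local maximum of the
one-term objective $l_m$, so it has the same pairing. At a local minimum the
eigenvalues are paired in opposite orders, and $l_m(U)=\min l_m$ for the same
reason.\ends

\medskip
This completes the proofs of the two theorems of Ref.~\cite{Ge}. Since
Theorem~\ref{dist} covers all simultaneous points, the following statement
extends it to the whole landscape.

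\begin{Theorem}[Conjecture~1 of Ref.~\cite{Ge}]\label{conj}
Under the hypotheses of Theorem~\ref{dist}, every local maximum and every local
minimum of $F$ is simultaneous. Consequently, $F$ has no FTs.
\end{Theorem}

The proof is in the Appendix.

\section{Discussions}\label{sec5}

Treating one term at a time also closes a gap. The proof of Theorem~4 in
Ref.~\cite{Ge} runs over the points listed in Eq.~(24) of that paper, at which
every $\sigma_m$ commutes with every $O_n$. Not all simultaneous points have this
property. Take $D=3$, $M=2$, $\rho_m=O_m=|m\rangle\langle m|$, and a unitary with
$U|1\rangle=(|2\rangle+|3\rangle)/\sqrt2$ and $U|2\rangle=|1\rangle$. Then
$\sigma_1O_1=\sigma_2O_2=0$, but $[\sigma_1,O_2]\ne0$. The proof of
Theorem~\ref{dist} includes such points.

The existence of FTs can be checked directly as well. For diagonal data, a linear
objective has the form $F(U)=\sum_{j,k}c_{jk}|U_{jk}|^2$. The rows of $U$ are
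unit vectors, so $F(U)-F(\mathbb{I})=\sum_{j\ne k}(c_{jk}-c_{jj})|U_{jk}|^2$.
Every $U$ near $\mathbb{I}$ is a diagonal unitary times $e^{iA}$, with $A$ small,
Hermitian, and zero on the diagonal. Thus
\begin{equation}\label{test}
 F(U)-F(\mathbb{I})=\sum_{j<k}(c_{jk}+c_{kj}-c_{jj}-c_{kk})|A_{jk}|^2
 +O(\|A\|^3).
\end{equation}
If all coefficients are negative, $\mathbb{I}$ is maximal in a neighborhood. In
each of the following examples $D=M=3$, and $\mathbb{I}$ is a simultaneous FT.
\begin{enumerate}
\item Let $\omega_m=1$ and $O_m=|m\rangle\langle m|$, and let $5\rho_m$ have
diagonals $(2,3,0)$, $(0,2,3)$, $(3,0,2)$. The coefficients are all $-1/5$ and
$F(\mathbb{I})=6/5$, whereas a cyclic permutation gives $9/5$. Up to relabeling,
this belongs to a family in Ref.~\cite{Ge}, and it realizes the three-cycle of
Theorem~\ref{cycle}.
\item Let $\omega_m=1$ and $\rho_m=|m\rangle\langle m|$, and let $O_m$ have the
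mutually orthogonal diagonals $(3,6,-2)$, $(-2,3,6)$, $(6,-2,3)$. The
coefficients are all $-2$ and $F(\mathbb{I})=9$, whereas a cyclic permutation
gives $18$.
\item Let $F=2|U_{13}|^2+|U_{22}|^2-3|U_{31}|^2$, which comes from orthogonal
rank-one projections with weights of both signs. The coefficients are all $-1$
and $F(\mathbb{I})=1$, whereas a cyclic permutation gives $2$.
\end{enumerate}
The last two examples show that Theorems~\ref{dist} and~\ref{conj} need both
conditions in Eq.~(\ref{signs}).

\section{Conclusion}\label{sec6}

One two-level rotation yields both the cycle criterion and the distinguishability
theorem of Ge, Cheng, Zhang, and Wu. In the first, it undoes an exchange between
two blocks. In the second, it improves one term at no second-order cost to the
others. Together with Theorem~\ref{conj}, this shows that under perfect
distinguishability every local optimum optimizes all $M$ terms at once.

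\appendix

\section{Proof of Theorem~\ref{conj}}

Let $U$ be critical. By Eq.~(\ref{crit}), $K=\sum_m\omega_m\sigma_mO_m$ is
Hermitian. This is the Lagrange multiplier of the unitarity constraint.
Positivity of the multiplier at maxima is a known tool for related trace
problems~\cite{Bolla,Won}, and involutions like the operator $S$ below appear in
the study of gate-fidelity landscapes~\cite{Dominy}.

Let $P_m$ and $Q_m$ project onto the ranges of $\sigma_m$ and $O_m$.
Orthogonality of the ranges, followed by taking adjoints, gives
\begin{equation}\label{inter}
 P_mK=KQ_m=\omega_m\sigma_mO_m,\qquad KP_m=Q_mK .
\end{equation}
Hence $K^2Q_m=KP_mK=Q_mK^2$, so $Q_m$ commutes with $|K|=(K^2)^{1/2}$. For a
direction $A$ with all $g_m=0$, the $s^2$ coefficient in Eq.~(\ref{taylor}) is
\begin{equation}\label{hK}
 h(A)=\sum_m\omega_m\tr[A\sigma_mAO_m]-\tr[A^2K].
\end{equation}

\subsection{Local maxima}

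Let $Kx=\kappa x$ with $\|x\|=1$, and take $A=|x\rangle\langle x|$. By
Eq.~(\ref{inter}), $\omega_m\ex{\sigma_mO_m}{x}=\kappa\ex{Q_m}{x}$ is real, so
$g_m=0$. At a local maximum,
\[
 0\ge h(A)=\sum_m\omega_m\ex{\sigma_m}{x}\ex{O_m}{x}-\kappa\ge-\kappa .
\]
Thus $K=|K|$, which commutes with $Q_m$. So $\omega_m\sigma_mO_m=KQ_m$ is
Hermitian for each $m$, and $U$ is simultaneous.

\subsection{Local minima}

The space $H=\ran K=\ran|K|$ is invariant under each $Q_m$, and $K=\sum_mQ_mK$.
So $H$ is the orthogonal sum of the spaces $H_m=Q_mH$, whose dimensions are
$r_m=\operatorname{rank}(\sigma_mO_m)$ by Eq.~(\ref{inter}). If at most one $r_m$
is nonzero, each $\omega_m\sigma_mO_m$ equals $0$ or $K$, and $U$ is
simultaneous. Otherwise, relabel so that $r_1\ge r_2\ge\cdots$ and $r_2\ge1$. We
show that $U$ is then not a local minimum.

Let $S$ equal $|K|^{-1}K$ on $H$ and $0$ on $\ker K$. Write $E_\pm$ for its
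$\pm1$ eigenspaces, and set $p=\dim E_+$ and $r=\dim H=\sum_mr_m$.
Equation~(\ref{inter}) gives $SP_m=Q_mS$.

\medskip
\textit{Step 1: $\ex{S}{x}>0$ for every nonzero $x\in H_m$.}
The operator $B=Q_mKQ_m=\omega_m(Q_m\sigma_mQ_m)O_m$ is Hermitian and is a
product of two positive operators. The factors therefore commute, and $B\ge0$.
The vector $y=|K|^{-1/2}x$ is a nonzero element of $H_m$, and
$\ex{S}{x}=\ex{B}{y}\ge0$. Equality would give $By=0$, and hence
$\omega_m\ex{\sigma_m}{O_my}=\langle O_my|By\rangle=0$. Then
$Ky=\omega_m\sigma_mO_my=0$, which is impossible for a nonzero $y\in H$.

\medskip
\textit{Step 2: $\sum_mr_m^2<p^2$.}
Step~1 gives $2p-r=\tr\,S>0$. Next, let $N$ project onto $E_-$, let $z\in E_-$ be
a unit vector, and put $x=Q_mz$. If $x\neq0$, Step~1 says that
$\|Nx\|^2<\|x\|^2/2$, so
\[
 \|x\|^2=\langle z|x\rangle=\langle z|Nx\rangle\le\|Nx\|<\|x\|/\sqrt2 .
\]
Thus $\|Q_mz\|^2<1/2$ for all $m$, and $z\notin H_1\oplus H_2$. It follows that
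$E_-\cap(H_1\oplus H_2)=0$, which gives $r_1+r_2\le p$. Combining the two bounds,
\[
 \sum_mr_m^2\le r_1^2+r_2(r-r_1)<(p-r_2)^2+r_2(2p-r_2)=p^2 .
\]

\textit{Step 3: a descent direction.}
The Hermitian operators $A$ supported on $E_+$ form a real space of dimension
$p^2$. For such $A$, the operator $Q_mAQ_m$ is Hermitian and supported on $H_m$,
so its vanishing imposes at most $r_m^2$ real linear conditions. By Step~2, some
such $A\ne0$ has $Q_mAQ_m=0$ for all $m$. Since $A=AS$,
\[
 Q_mAP_m=Q_mASP_m=Q_mAQ_mS=0 .
\]
Hence $O_mA\sigma_m=0$ and $\sigma_mAO_m=0$. All $g_m$ therefore vanish, and so
does the sum in Eq.~(\ref{hK}). As $K$ is positive definite on $E_+$, we obtain
$h(A)=-\tr[A^2K]<0$, so $U$ is not a local minimum.

\medskip
Every local optimum is thus simultaneous, and Theorem~\ref{dist} shows that it is
global.\ends

\end{document}
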